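\documentclass[conference,10pt,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pos}{pos}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{A Sharp Computability Threshold for\\ Rainbow Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In rainbow differential privacy, datasets are the nodes of a graph, each dataset ranks the $q$ possible outputs, and a mechanism is prescribed wherever the ranking changes. The task is to extend this boundary condition to an $\varepsilon$-differentially private mechanism on the whole graph. It has been solved for two outputs and for homogeneous boundary conditions. We show that the general task has a phase transition at $e^\varepsilon=\lambda_q$, where $\lambda_q\ge 1$ solves $(\lambda-q+2)(2\lambda^2-1)=1$. In particular, $\lambda_2=1$ and $\lambda_3=(1+\sqrt3)/2$. Above the threshold, prescribed probabilities that are bounded away from zero extend as soon as they extend on all balls of a radius that does not depend on the graph. Below it, no such radius exists. We then take $e^\varepsilon$ rational and consider histogram datasets, with rankings and positive rational boundary probabilities specified by finitely many linear inequalities and congruences. Above the threshold, one can decide whether an extension exists and compute an undominated one exactly. Below it, for a number of record types that depends on $q$ and $\varepsilon$, existence is undecidable, and some instance has extensions of which none is computable. This last statement needs pure privacy at exactly $\varepsilon$: any additive slack $\delta>0$ restores a computable extension.
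\end{abstract}

\section{Introduction}
A differentially private (DP) mechanism \cite{DMNS} has nearly the same output distribution on any two datasets that differ in one person's data. For a query with finitely many answers, this requirement is a system of linear inequalities on a graph whose nodes are datasets. Standard mechanisms satisfy the system by adding the same noise everywhere. A mechanism that adapts to the dataset can be more accurate, but its values at different datasets must then be chosen consistently across a graph that is enormous, and often infinite.

D'Oliveira, M\'edard and Sadeghi \cite{DMS} proposed to fix the mechanism only at the boundary, where the true answer changes, and to extend it from there. For two outputs, or colors, this program is complete. Torkamani et al.\ \cite{Tork1,Tork2} test an arbitrary boundary condition by comparing pairs of boundary datasets, and compute its optimal extension. Zhou et al.\ \cite{Zhou} passed to more colors by giving each dataset a preference order, called a rainbow. They assumed a homogeneous boundary condition, with one distribution per rainbow, reduced the problem to a line graph, and solved it for three colors. Gu et al.\ \cite{Gu} solved the homogeneous case for any number of colors and for approximate DP. They also showed that without homogeneity there may be no extension that dominates all the others. General boundary conditions can be handled by spending more privacy: Borgs et al.\ \cite{BCSZ} extend any partial mechanism that satisfies group privacy, at cost $2\varepsilon$. See also \cite{LiuQiu} for extensions of metric DP mechanisms. What has remained open is whether the exact problem, with three or more colors and no homogeneity, has a general solution.

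In this paper, we show that the answer depends on $\varepsilon$, and we find the exact dividing line for every number $q$ of colors. Let $\lambda_q\ge1$ be the solution of
\begin{equation}\label{eq:threshold}
(\lambda-q+2)(2\lambda^2-1)=1 .
\end{equation}
Then $\lambda_2=1$, $\lambda_3=(1+\sqrt3)/2\approx1.366$ and $\lambda_4\approx 2.125$. Two colors are thus always above the threshold, while three colors cross it at $\varepsilon\approx0.312$.

If $e^\varepsilon>\lambda_q$, the problem is local. On any graph, prescribed probabilities that are all at least $\mu$ extend globally if they extend on every ball of an explicit radius $R(q,\varepsilon,\mu)$ (Theorem~\ref{thm:local}). If $e^\varepsilon<\lambda_q$, no radius suffices, even on trees (Corollary~\ref{cor:nonlocal}). The contrast is strongest on histograms with addition or removal of one record. Suppose $e^\varepsilon$ is rational, and the rainbows and the positive rational boundary probabilities are given by a finite table of linear inequalities and congruences. Above the threshold, existence of an extension is decidable, an extension can be written as a table of the same kind, and an optimal (undominated) one can be computed exactly (Theorem~\ref{thm:algorithm}). Below the threshold, with sufficiently many record types, existence is undecidable. Moreover, there is a single instance that has private extensions, but no algorithm implements any of them (Theorem~\ref{thm:hard}). So no effective formula can cover all boundary conditions in this range, which contains the value $\varepsilon=\ln 1.2$ used in the examples of \cite{Zhou}. The obstruction concerns exact pure DP. Theorem~\ref{thm:slack} shows that every instance with an extension has a computable $(\varepsilon,\delta)$-DP one, for every $\delta>0$.

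Both sides of the threshold come from one question: can a bound on a probability travel arbitrarily far without weakening? Along a single color it cannot, since each edge loses a factor $e^\varepsilon$. It can travel if it is handed from color to color through the constraint that probabilities sum to one. We show that such a relay can be sustained when $e^\varepsilon<\lambda_q$, and that it stops after boundedly many steps when $e^\varepsilon>\lambda_q$. The stopping argument follows a path of disagreements between two solutions, an idea familiar from Gibbs measures \cite{vdBM}. The use of inseparable sets to rule out computable solutions follows the work of Hanf and Myers on tilings \cite{Hanf,Myers}. Barthe et al.\ \cite{Barthe} proved that checking whether a given program is DP is undecidable. Our instances contain no programs, and the undecidable question is whether any mechanism exists.

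\section{Setting}
Let $(\D,\sim)$ be a simple graph, finite or infinite, whose vertices are datasets. We write $B_R(d)$ for the subgraph induced by the datasets within distance $R$ of $d$. The output space $\V$ has $q\ge2$ colors. Throughout, $\varepsilon>0$ and $\lambda=e^\varepsilon$.

\begin{definition}
Distributions $p,p'$ on $\V$ are \emph{close} if $p(v)\le\lambda p'(v)$ and $p'(v)\le\lambda p(v)$ for all $v\in\V$. They are \emph{strictly close} if all these inequalities are strict. A \emph{mechanism} $\M$ assigns a distribution $\M_d$ to each dataset $d$. It is \emph{$\varepsilon$-DP} if $\M_d$ and $\M_{d'}$ are close whenever $d\sim d'$. It is \emph{$(\varepsilon,\delta)$-DP} if $\M_d(S)\le\lambda\M_{d'}(S)+\delta$ for all $d\sim d'$ and $S\subseteq\V$.
\end{definition}

Closeness and strict closeness are linear conditions on the pair $(p,p')$, so convex combinations preserve them.

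\begin{definition}[\cite{Zhou}]
A \emph{rainbow} is a total order on $\V$, and a \emph{preference function} $f$ gives each dataset a rainbow. The \emph{boundary} is the set of datasets that have a neighbor with a different rainbow. A mechanism $\M$ \emph{dominates} $\M'$ if, for every $d$, the vector $\M_d$ is lexicographically at least $\M'_d$ when the colors are listed in the order $f(d)$.
\end{definition}

\begin{definition}
A \emph{prescription} is a set $X\subseteq\D$ together with a distribution $m_d$, with positive entries, for each $d\in X$. It is a \emph{boundary condition} if $X$ is the boundary. An \emph{extension} is an $\varepsilon$-DP mechanism with $\M_d=m_d$ on $X$. An extension is \emph{optimal} if no other extension dominates it. The prescription is \emph{feasible} if it has an extension, and \emph{$R$-feasible} if its restriction to each ball $B_R(d)$ has an extension on that ball.
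\end{definition}

To ask about algorithms we need finite descriptions. A subset of $\Z^k$ is \emph{definable} if it is a Boolean combination of linear inequalities and congruences with integer coefficients. By Presburger's theorem \cite[Sec.~3.2]{Enderton}, projections of definable sets are effectively definable, and emptiness of a definable set is decidable. A \emph{table} is a function with finitely many values, each taken on a given definable set.

\begin{definition}
The \emph{histogram graph} with $k$ record types has vertex set $\N^k$, where $0\in\N$. Two histograms are neighbors if one is obtained from the other by adding one record. A \emph{histogram instance} consists of a preference function on $\N^k$ with nonempty boundary and a boundary condition with rational entries, both given as tables.
\end{definition}

Finally, put
\begin{equation}\label{eq:gamma}
\kappa=\lambda-q+2,\qquad \gamma=\kappa-\frac{1}{2\lambda^2-1}.
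\end{equation}
The quantity $\gamma$ is strictly increasing in $\lambda\ge1$. It is nonpositive at $\lambda=1$ and nonnegative at $\lambda=q-1$. Hence \eqref{eq:threshold} has a unique solution $\lambda_q\ge1$, we have $q-2<\lambda_q\le q-1$, and $\gamma$ has the sign of $\lambda-\lambda_q$. For $q\ge3$ the threshold is irrational. This is clear for $q=3$. For $q\ge4$, the number $2\lambda_q$ is an algebraic integer strictly between $2q-4$ and $2q-3$.

\section{Local Extension Above the Threshold}
Our first result holds on all graphs, with no bound on the degrees.

\begin{theorem}\label{thm:local}
Let $\lambda>\lambda_q$ and $0<\mu\le\min\{1,\kappa\}/(\lambda+1)$, and put
\begin{equation}\label{eq:R}
R=2\,\lceil 1/\gamma\rceil\,\lceil\log_\lambda(1/\mu)\rceil .
\end{equation}
Every $R$-feasible prescription whose probabilities are all at least $\mu$ has an extension whose probabilities are all at least $\mu$.
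\end{theorem}

\begin{proof}
The conclusion is a family of closed conditions on the compact space of mechanisms, each involving at most two datasets. Also, $R$-feasibility passes to induced subgraphs. We may therefore assume that $\D$ is finite. Put $N=\lceil1/\gamma\rceil$ and $r=\lceil\log_\lambda(1/\mu)\rceil$.

\emph{Step 1: a relaxation.} A \emph{cover} is a family of numbers $w_d(v)\ge\mu$ such that $w_d=m_d$ on $X$, $w_d(v)\le\lambda w_{d'}(v)$ for $d\sim d'$, and every total $|w_d|=\sum_v w_d(v)$ is at least $1$. We claim that
\[
w_d(v)=\min\Big\{1,\ \min_{d'\in X}\lambda^{\dist(d,d')}m_{d'}(v)\Big\}
\]
is a cover. It is at least $\mu$ and satisfies the edge constraints. Let $p$ be an extension on $B_R(d)$. If $w_d(v)<1$, the minimizing $d'$ is within distance $r$ of $d$. Thus $p_d(v)\le w_d(v)$ in all cases. This gives $|w_d|\ge1$, and it gives $w_d=m_d$ when $d\in X$.

By compactness, some cover minimizes $\Sigma=\max_d|w_d|$. If $\Sigma=1$, that cover is the required extension. Suppose that $\Sigma>1$. Call $d$ \emph{heavy} if $|w_d|=\Sigma$, and \emph{light} if $|w_d|=1$ and $d\notin X$. Among the minimizing covers, fix one with the fewest heavy and light datasets in total.

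\emph{Step 2: tight paths.} A path is \emph{$v$-rising} if each step multiplies $w(v)$ by exactly $\lambda$, and \emph{$v$-falling} if each step divides it by $\lambda$. We claim the following.
\begin{itemize}
\item[(H)] If $P$ is heavy and $w_P(v)>\mu$, a $v$-rising path leads from $P$ to a dataset that is light or in $X$.
\item[(L)] If $Q$ is light and $v$ is any color, a $v$-falling path leads from $Q$ to a dataset that is heavy or in $X$.
\end{itemize}
For (H), let $A$ be the set reachable from $P$ by $v$-rising paths, including $P$. Suppose that $A$ has no light dataset and misses $X$. Multiply $w(v)$ on $A$ by $1-t$, for small $t>0$. An edge constraint that this could violate was strict, since otherwise both ends of the edge would be in $A$. On $A$, the totals exceeded $1$ and the values $w(v)$ exceeded $\mu$. So we obtain a cover in which $P$ has total less than $\Sigma$ and no dataset has become heavy or light. This contradicts the choice of $w$. For (L), multiply $w(v)$ by $1+t$ on the set reachable from $Q$ by $v$-falling paths, and argue in the same way.

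The paths in (H) and (L) have length at least $1$. They have length at most $r$, because their lower end has $w(v)\ge\mu$ and their upper end has total $1$.

\emph{Step 3: heavy datasets are nearly uniform.} Rescale by setting $u=(\lambda+1)w/\Sigma$. All totals of $u$ are at most $\lambda+1$, with equality at heavy datasets. Let $P$ be heavy. If $w_P(v)=\mu$, then $u_P(v)\le1$ by the bound on $\mu$. Otherwise, (H) gives a neighbor of $P$ at which color $v$ has value $\lambda u_P(v)$. The total there is at least
\[
\lambda u_P(v)+\frac{\lambda+1-u_P(v)}{\lambda},
\]
and it is at most $\lambda+1$. So again $u_P(v)\le1$. Since the $q$ values at $P$ sum to $\lambda+1$, we conclude that
\begin{equation}\label{eq:heavy}
\kappa\le u_P(v)\le1,\qquad u_P(v)+u_P(v')\ge1+\kappa
\end{equation}
for all colors $v\ne v'$. In particular $w_P(v)\ge\kappa\Sigma/(\lambda+1)>\mu$, so (H) applies to every color.

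\emph{Step 4: the cost of changing color.} Suppose that an $a$-rising path of length $j$ leads from a heavy $P$ to a light $Q$, and that a $b$-falling path of length $j'$ leads from $Q$ to a heavy $P'$, with $b\ne a$. Put $\alpha=u_P(a)$ and $\beta=u_{P'}(b)$. We claim that
\begin{equation}\label{eq:relay}
\alpha+\beta\le1+\kappa-\gamma .
\end{equation}
At $Q$, the colors $a$ and $b$ have values $\lambda^j\alpha$ and $\lambda^{j'}\beta$. By \eqref{eq:heavy}, the other colors sum to at least $\lambda-\alpha$ at $P$, and hence to at least $(\lambda-\alpha)/\lambda^j$ at $Q$. Comparing with $P'$ shows that they also sum to at least $(\lambda-\beta)/\lambda^{j'}$ at $Q$. Averaging these two bounds gives
\[
\lambda+1\ge F_j(\alpha)+F_{j'}(\beta),\qquad
F_j(\alpha)=\lambda^j\alpha+\frac{\lambda-\alpha}{2\lambda^j}.
\]
For $j\ge2$ we have
\[
F_j(\alpha)-F_1(\alpha)=(\lambda^j-\lambda)\Big(\alpha-\frac{\lambda-\alpha}{2\lambda^{j+1}}\Big)\ge0,
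\]
because $\alpha\ge\kappa>1/(2\lambda^2)$. The same holds for $\beta$. Therefore
\[
\lambda+1\ge F_1(\alpha)+F_1(\beta)=\Big(\lambda-\frac1{2\lambda}\Big)(\alpha+\beta)+1 .
\]
Thus $\alpha+\beta\le 1+1/(2\lambda^2-1)$, which is \eqref{eq:relay}.

\emph{Step 5: a path of disagreements.} Let $P_0$ be heavy and let $p$ be an extension on $B_R(P_0)$. Since $\Sigma>1$, some color $a_0$ has $p_{P_0}(a_0)<w_{P_0}(a_0)$.

Suppose that $i<N$ and that we have a heavy $P_i$ and a color $a_i$ with $p_{P_i}(a_i)<w_{P_i}(a_i)$. Follow the $a_i$-rising path given by (H) to its end $Q$. Since $p$ is $\varepsilon$-DP, $p_Q(a_i)<w_Q(a_i)$. So $Q\notin X$, and $Q$ is light. Both $p_Q$ and $w_Q$ have total $1$, so some color $b\ne a_i$ has $p_Q(b)>w_Q(b)$. Follow the $b$-falling path given by (L) to its end $P_{i+1}$. Then $p_{P_{i+1}}(b)>w_{P_{i+1}}(b)$. So $P_{i+1}\notin X$, and $P_{i+1}$ is heavy. Hence some color $a_{i+1}\ne b$ has $p_{P_{i+1}}(a_{i+1})<w_{P_{i+1}}(a_{i+1})$.

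The $N$ rounds have total length at most $2Nr=R$, so they stay inside $B_R(P_0)$. By \eqref{eq:heavy} and \eqref{eq:relay},
\[
u_{P_{i+1}}(a_{i+1})\ge1+\kappa-u_{P_{i+1}}(b)\ge u_{P_i}(a_i)+\gamma .
\]
It follows that $u_{P_N}(a_N)>N\gamma\ge1$, contradicting \eqref{eq:heavy}.
\end{proof}

On histograms, locality turns into an algorithm.

\begin{theorem}\label{thm:algorithm}
Fix $q\geq 2$ and a rational $\lambda>\lambda_q$. There is an algorithm that decides whether a given histogram instance is feasible. For a feasible instance, it can also
\begin{itemize}
\item[(i)] output an extension in the form of a table, and
\item[(ii)] compute the exact rational probabilities of one fixed optimal extension at any requested dataset.
\end{itemize}
\end{theorem}

\begin{proof}
Choose a rational $\mu$ that is allowed in Theorem~\ref{thm:local} and is at most every prescribed probability. Let $R$ be as in \eqref{eq:R}. The \emph{pattern} of a ball is its shape and its prescribed values, up to translation. For a given radius there are finitely many patterns, and the centers with a given pattern form a definable set. So we can list the patterns that occur. Testing each of them is a finite rational linear program, and by Theorem~\ref{thm:local} these tests decide feasibility.

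Suppose that the prescription is feasible and $d\notin X$. Let $\Pi(d)$ be the set of distributions with entries at least $\mu$ that can be prescribed at $d$ while keeping an extension on every radius-$R$ ball that contains $d$. This is a rational polytope, computable from the pattern of $B_{2R}(d)$. By Theorem~\ref{thm:local}, it is nonempty, and it consists exactly of the values $\M_d$ of extensions $\M$ for which $\M_d$ has entries at least $\mu$.

For (i), treat the residue classes of $\N^k$ modulo $2R+1$ one after another. At every unprescribed $d$ in the current class, prescribe the point of $\Pi(d)$ that is lexicographically largest for $f(d)$. No radius-$R$ ball contains two datasets of one class. So the new prescription is $R$-feasible, and hence feasible. It is again a table with rational entries at least $\mu$. After the last class, it is an extension.

For (ii), enumerate the datasets outside the boundary as $d_1,d_2,\ldots$. At stage $t$, prescribe at $d_t$ the lexicographically largest value taken there by an extension of the current prescription. To compute it, fix a boundary dataset $d_0$. Every extension has entries at least $\lambda^{-\dist(d_0,d_t)}\min_v m_{d_0}(v)$ at $d_t$. Decrease $\mu$ below this number, update $R$, and maximize over $\Pi(d_t)$. The stages together define an extension $\M$. If $\M'$ is another extension, let $d_t$ be the first dataset where they differ. Then $\M'_{d_t}$ was available at stage $t$, so it is lexicographically smaller than $\M_{d_t}$. Hence $\M'$ does not dominate $\M$.
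\end{proof}

\section{Line Graphs Below the Threshold}
In this section $q\ge3$ and $1<\lambda<\lambda_q$. We construct a line graph along which a bound travels with no loss.

Choose three distinct colors $a_0,a_1,a_2$, and let $a_i=a_{i\bmod3}$ for $i\in\Z$. At \emph{level} $i$, the colors $a_{i-1}$ and $a_i$ are \emph{carriers}, and the other $q-2$ colors are \emph{idle}. For $s$ in a small interval, the distribution $h_i^s$ below stores the signal $s$ at level $i$. The distributions $g_{i,v}$ hold the idle colors in place, and the $\bar h_i$ will separate different lines from each other.

\begin{theorem}\label{thm:line}
There are $y,\eta>0$ and distributions $h_i^s$, $\bar h_i$ and $g_{i,v}$, for $i\in\Z$, $s\in[0,\eta]$ and $v$ idle at level $i$, with the following properties. They have positive entries and period $6$ in $i$. If $\lambda$ is rational, then $y$, $\eta$, $h_i^0$, $h_i^\eta$, $\bar h_i$ and $g_{i,v}$ are rational. Furthermore:
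\begin{itemize}
\item[(a)] If $s'\le s$, then $h_i^s$ and $h_{i+1}^{s'}$ are close.
\item[(b)] Each $h_i^s$ is close to every $h_i^{s'}$, to every $g_{i,v}$, and to $\bar h_{i-1}$, $\bar h_i$ and $\bar h_{i+1}$. Also, $\bar h_i$ and $\bar h_{i+1}$ are strictly close.
\item[(c)] Define the \emph{signal} of a distribution $p$ at level $i$ by
\[
\sigma_i(p)=\begin{cases}p(a_i)/y-1,& i\text{ even},\\ 1-p(a_i)/(\lambda y),& i\text{ odd}.\end{cases}
\]
Then $\sigma_i(h_i^s)=s$. If $p'$ is close to $p$ and to every $g_{i+1,v}$, then $\sigma_{i+1}(p')\le\sigma_i(p)$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\theta=1/(\lambda+1)$. We first find a rational $y>0$ such that $x=(1-2y)/(q-2)$ satisfies
\begin{equation}\label{eq:xy}
y<x<\min\{\theta,\lambda^2y\},\qquad(2\lambda^2-1)y-x<\lambda-1 .
\end{equation}
As $y$ grows, $x$ decreases. Let $y^*>0$ be the value at which the last inequality becomes an equality. That inequality holds for $y<y^*$, and $y<x$ holds for $y<1/q$. So it suffices to check $x<\min\{\theta,\lambda^2y\}$ at $y=\min\{y^*,1/q\}$, and then to decrease $y$ slightly.

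At $y=1/q$ we have $x=y<\theta$, because $\lambda<q-1$. At $y=y^*$ we have
\begin{equation}\label{eq:ystar}
(2\lambda^2-1)y=\lambda-1+x .
\end{equation}
Note that $\lambda-1+\theta=\lambda^2\theta$. If $x\ge\theta$, then \eqref{eq:ystar} gives
\[
1=2y+(q-2)x\ge\theta\Big(q-1+\frac1{2\lambda^2-1}\Big),
\]
which says that $\gamma\ge0$. This is false, so $x<\theta$. Now \eqref{eq:ystar} gives $y<\theta$, and then $x=\lambda^2y+(\lambda^2-1)y-(\lambda-1)<\lambda^2y$. This proves that \eqref{eq:xy} can be satisfied.

Let $\rho=(1-2\lambda y)/(1-y-x)$. The last inequality in \eqref{eq:xy} says that $\rho>1/\lambda$. The inequality $\rho<\lambda$ is equivalent to $\lambda(x-y)<\lambda-1$. It holds because $x-y<\theta(1-\lambda^{-2})=(\lambda-1)/\lambda^2$. Define distributions $h_i$ as follows.
\[
\begin{array}{c|ccc}
 & a_{i-1}\text{ and }a_i & a_{i+1} & \text{each other color}\\ \hline
i\text{ even} & y & x & x\\
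i\text{ odd} & \lambda y & \rho y & \rho x
\end{array}
\]
Compare $h_i$ with $h_{i+1}$, dividing the entry at the odd level by the entry at the even level. For the color $a_i$, the ratio is exactly $\lambda$. For each other color it is $\rho$ or $\lambda y/x$, and both lie strictly between $1/\lambda$ and $\lambda$. So $h_i$ and $h_{i+1}$ are close, with exactly one tight inequality.

To obtain $\bar h_i$, multiply both carriers of $h_i$ by $1+t$ if $i$ is even, or by $1-t$ if $i$ is odd, and rescale the idle colors to make the total $1$. This loosens the tight inequalities on both sides of level $i$. So for small rational $t>0$, the distribution $\bar h_i$ is strictly close to $h_{i-1}$, $h_i$, $h_{i+1}$ and $\bar h_{i+1}$.

To obtain $g_{i,v}$, multiply $h_i(v)$ by $\lambda$ if $i$ is even, or by $1/\lambda$ if $i$ is odd, and rescale all other colors by a common factor. For even $i$, this factor is $(1-\lambda x)/(1-x)$, which lies in $(1/\lambda,1)$ because $x<\theta$. For odd $i$, it is $(1-h_i(v)/\lambda)/(1-h_i(v))$, which lies in $(1,\lambda)$ because $h_i(v)\le\rho x<\lambda\theta$. So $g_{i,v}$ is close to $h_i$, and only the color $v$ is tight.

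Finally, obtain $h_i^s$ from $h_i$ by multiplying the color $a_i$ by $1+(-1)^is$ and the color $a_{i-1}$ by $1-(-1)^is$. The two carriers have equal mass, so this is a distribution, and $\sigma_i(h_i^s)=s$. Choose a rational $\eta>0$ so small that all the strict inequalities above survive for signals in $[0,\eta]$, and that any two $h_i^s$ at one level are close. The idle colors do not depend on $s$, so (b) holds. The tight inequality between levels $i$ and $i+1$ becomes $1+s'\le1+s$ for even $i$, and $1-s\le1-s'$ for odd $i$. This proves (a).

For (c), let $\sigma=\sigma_i(p)$. If $i$ is even, then $p'(a_i)\le\lambda y(1+\sigma)$. Each idle color $v$ at level $i+1$ has $p'(v)\le\lambda g_{i+1,v}(v)=h_{i+1}(v)$. So the two carriers have total mass at least $2\lambda y$, and $p'(a_{i+1})\ge\lambda y(1-\sigma)$. If $i$ is odd, then $p'(a_i)\ge y(1-\sigma)$. Each idle color has $p'(v)\ge g_{i+1,v}(v)/\lambda=x$. So the two carriers have total mass at most $2y$, and $p'(a_{i+1})\le y(1+\sigma)$. In both cases $\sigma_{i+1}(p')\le\sigma$.
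\end{proof}

It follows that the threshold in Theorem~\ref{thm:local} cannot be lowered.

\begin{corollary}\label{cor:nonlocal}
Let $1<\lambda<\lambda_q$. There are a finite set of distributions with positive entries and a constant $C>0$ with the following property. For every $R\ge1$, some finite tree has a prescription with values in this set that is $R$-feasible but not feasible. Any $(\varepsilon,\delta)$-DP mechanism that agrees with it has $\delta\ge C/R$.
\end{corollary}

\begin{proof}
Take the path $0,1,\ldots,L$ with $L=2R+1$. Prescribe $h_0^0$ at $0$ and $h_L^\eta$ at $L$. Attach to each $i$ one leaf for each idle color $v$, and prescribe $g_{i,v}$ there. A ball of radius $R$ misses one end of the path. By (a) and (b), using the signal of the other end at every level gives an extension on that ball. A global extension would give $\eta\le0$ by (c). Under $(\varepsilon,\delta)$-DP, each of the $q-1$ inequalities used in the proof of (c) weakens by at most $\delta$. Hence $\eta\le L(q-1)\delta/y$.
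\end{proof}

\section{Uncomputable Rainbow Mechanisms}
We now let the lines of Theorem~\ref{thm:line} follow the runs of a machine inside the histogram graph.

\begin{theorem}\label{thm:hard}
Fix $q\ge3$ and a rational $\lambda$ with $1<\lambda<\lambda_q$. There is $k$ such that the following hold for histogram instances on $\N^k$ that use only two rainbows.
\begin{itemize}
\item[(i)] Feasibility is undecidable. More precisely, infeasibility is many-one equivalent to the halting problem.
\item[(ii)] There are a feasible instance and a constant $\zeta>0$ such that, for every extension $\M$, no algorithm computes the probabilities $\M_d(v)$ from $d$ and $v$ to within $\zeta$. In particular, no randomized algorithm that halts with probability one implements an extension.
\end{itemize}
\end{theorem}

\begin{proof}
Let $K_0$ and $K_1$ be the sets of $n$ for which the $n$th program, run on input $n$, outputs $0$ and $1$, respectively. We use two classical facts \cite{Rogers}. The set $K_1$ is many-one equivalent to the halting problem, and no decidable set contains $K_1$ and is disjoint from $K_0$. By \cite{Minsky}, some deterministic counter machine accepts exactly the inputs in $K_1$ and rejects exactly those in $K_0$. Write its configurations, including the control state, as vectors $\chi\in\N^\nu$. The step relation $\chi\to\chi'$ is definable, as are the sets of accepting and rejecting configurations. Let $\chi_n$ be the initial configuration on input $n$. We may assume that it is not halting. The \emph{outcome} of a configuration is accept, reject or neither, according to the run that starts there.

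\emph{Step 1: the machine as a subgraph of a grid.} For a step $\chi\to\chi'$, consider the triples in $(\Z^\nu)^3$ that have at least two of their three blocks in $\{2\chi,2\chi'\}$. This set is connected in the grid $\Z^{3\nu}$, since the blocks can be moved one at a time. It contains $\hat\chi=(2\chi,2\chi,2\chi)$ and $\hat\chi'$. Let $\Gamma$ be the union of these sets over all steps. It is definable.

Suppose that two equal or adjacent points of $\Gamma$ come from two steps. In some block, both points hold a doubled configuration of their own step. These two vectors are even and at distance at most $1$, so they are equal, and the steps share a configuration. By determinism, both ends of a step have the same outcome, as in Post's argument \cite{Post}. So each point of $\Gamma$ has a well-defined outcome, which is the same at adjacent points. At $\hat\chi$ it is the outcome of $\chi$.

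\emph{Step 2: levels.} For $z=(z_1,z_2,z_3,z_4)\in(\N^{3\nu})^4$, define
\begin{align*}
\pos(z)&=z_1-z_2+z_3-z_4,\\
\ell(z)&=|z_1|+|z_2|-|z_3|-|z_4|,
\end{align*}
where $|\cdot|$ is the sum of the coordinates. Neighbors have adjacent positions and consecutive levels $\ell$. Let $W=\{z:\pos(z)\in\Gamma\}$. Starting at $z\in W$, any path in $\Gamma$ from $\pos(z)$ can be followed inside $W$ with the level increasing at each step, by adding records to $z_1$ and $z_2$. It can also be followed with the level decreasing, by adding records to $z_3$ and $z_4$.

For $z\in W$, let $s(z)=\eta$ if the outcome of $\pos(z)$ is accept, and $s(z)=0$ otherwise. Neighbors in $W$ have the same value of $s$. Call $z\in W$ \emph{terminal} if $\pos(z)=\hat\chi$ for an accepting or rejecting configuration $\chi$. The function $s$ is not computable, but its restriction to the terminals is a table. Put
\[
H(z)=\begin{cases}h^{s(z)}_{\ell(z)},& z\in W,\\ \bar h_{\ell(z)},& z\notin W,\end{cases}
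\]
and define $H^0$ in the same way with $s(z)$ replaced by $0$. By (a) and (b), both $H$ and $H^0$ are $\varepsilon$-DP on $(\N^{3\nu})^4$, and $H(z)$ is close to $H^0(z)$.

\emph{Step 3: holding the idle colors.} Each $z\in W$ needs neighbors that carry the values $g_{\ell(z),v}$. We place them in additional layers. For $\alpha\in[0,1]$, let
\[
\phi_j(\alpha)=(1-\alpha)\bar h_{j-1}+\alpha\bar h_{j+1}.
\]
By (b), $\phi_j(\alpha)$ is close to $\bar h_j$ and to every $h_j^s$, and it is strictly close to $\phi_{j+1}(\alpha)$. By compactness and periodicity, there is a positive multiple $T$ of $6$ such that $\phi_j(\alpha)$ and $\phi_{j+1}(\alpha')$ are close whenever $|\alpha-\alpha'|\le1/(T-4)$.

Let $0\le i<T$ and let $v$ be idle at level $i$. With $t=(\ell(z)-i)\bmod T$, define
\[
G^{i,v}(z)=\begin{cases}
g_{i,v},& t=0,\ z\in W,\\
\bar h_i,& t=0,\ z\notin W,\\
h_i^\eta,& t=1,\\
\phi_{\ell(z)}\big(\tfrac{t-2}{T-4}\big),& 2\le t\le T-2,\\
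h_i^0,& t=T-1 .
\end{cases}
\]
This mechanism is $\varepsilon$-DP. Indeed, (b) covers the edges between $t=0$ and $t\in\{1,T-1\}$. The values at $t=2$ and $t=T-2$ are $\bar h_{i+1}$ and $\bar h_{i-1}$, so (b) also covers the edges from them to $t=1$ and $t=T-1$. The choice of $T$ covers the remaining edges.

Moreover, $G^{i,v}(z)$ is close to both $H(z)$ and $H^0(z)$. For $z\in W$ and $t\in\{1,T-1\}$, this is (a), since all signals lie in $[0,\eta]$. In the other cases it follows from (b) and the properties of $\phi$.

\emph{Step 4: the instance.} Add one record type for each pair $(i,v)$ of Step 3, and one more type $*$. Thus $k=12\nu+T(q-2)+1$. Write a dataset as $(z,e)$, where $e$ counts the records of the new types, and let
\[
\M^*_{(z,e)}=\begin{cases}
H(z),& e=0,\\
G^{i,v}(z),& e\text{ is one record of type }(i,v),\\
H^0(z),&\text{otherwise}.
\end{cases}
\]
Each layer with fixed $e$ is $\varepsilon$-DP. Two layers of the second kind are never adjacent, and all other pairs of layers are close at every $z$. So $\M^*$ is $\varepsilon$-DP on $\N^k$.

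Let $I$ be the definable set of datasets $(z,0)$ with $z\in W$ not terminal. We choose rainbows so that the boundary is exactly the complement of $I$. Fix two rainbows $c\ne c'$. For a dataset $d$, let $d_*$ be its number of records of type $*$, and let $d^\circ$ be $d$ with these records removed. Put $f(d)=c'$ if $d^\circ\notin I$ and $d_*$ is odd, or if $d^\circ\in I$ and $d_*$ is even and positive. Put $f(d)=c$ otherwise. A dataset in $I$ has rainbow $c$, and so do all its neighbors. At any other dataset, adding a record of type $*$ changes the rainbow.

The boundary condition is the restriction of $\M^*$ to the complement of $I$. It involves $s$ only at terminals, so it is a table with positive rational entries. It is feasible, since $\M^*$ extends it.

\emph{Step 5: every extension separates $K_0$ from $K_1$.} Let $\M$ be any extension. For $z\in W$, the dataset $(z,0)$ has a boundary neighbor with value $g_{\ell(z),v}$ for every idle $v$. By (c), the signal $\sigma_{\ell(z)}(\M_{(z,0)})$ cannot increase along an edge of $W$ that raises the level.

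Let $z^n=(\hat\chi_n,0,0,0)\in W$ and $o_n=(z^n,0)$. The level of $z^n$ is $6|\chi_n|$, a multiple of $6$. If $n\in K_1$, then Steps 1 and 2 give a path in $W$ with increasing levels from $z^n$ to a terminal with signal $\eta$. If $n\in K_0$, they give a path with decreasing levels from $z^n$ to a terminal with signal $0$. Therefore
\begin{equation}\label{eq:separate}
\begin{aligned}
n\in K_1&\ \Longrightarrow\ \M_{o_n}(a_0)\ge y(1+\eta),\\
n\in K_0&\ \Longrightarrow\ \M_{o_n}(a_0)\le y .
\end{aligned}
\end{equation}
An algorithm that approximates these probabilities to within $\zeta=y\eta/3$ would yield a decidable set containing $K_1$ and disjoint from $K_0$. The output probabilities of a randomized algorithm that halts with probability one can be approximated arbitrarily well by enumerating its coin tosses. This proves (ii).

For (i), given $n$, remove $o_n$ from $I$, define $f$ from the new set $I$, and prescribe $h_0^0$ at $o_n$. If $n\notin K_1$, then $\M^*$ is still an extension. If $n\in K_1$, there is none, by \eqref{eq:separate}. So $K_1$ reduces to infeasibility. Conversely, by compactness, an instance is infeasible exactly when its restriction to some finite box is infeasible, and one can search for such a box.
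\end{proof}

Since no rational $\lambda>1$ equals $\lambda_q$, Theorems~\ref{thm:algorithm} and~\ref{thm:hard} cover all cases.

\begin{corollary}
For $q\ge2$ and rational $\lambda=e^\varepsilon>1$, the following are equivalent:
\begin{itemize}
\item[(i)] $\lambda>\lambda_q$;
\item[(ii)] feasibility of histogram instances is decidable;
\item[(iii)] every feasible histogram instance has a computable extension;
\item[(iv)] every feasible histogram instance has a computable optimal extension.
\end{itemize}
\end{corollary}

The last result shows that Theorem~\ref{thm:hard}(ii) depends on exact privacy.

\begin{theorem}\label{thm:slack}
Let $\lambda>1$ be rational and $\delta>0$. Every feasible histogram instance has an $(\varepsilon,\delta)$-DP mechanism that agrees with the boundary condition and is given by a table.
\end{theorem}

\begin{proof}
Let $L=\lceil1/\delta\rceil$. For each of the $L^k$ translates of the tiling of $\Z^k$ by cubes of side $L$, intersect the cubes with $\N^k$. On each piece, use a rational extension that depends only on the pattern of that piece. Average the resulting $L^k$ mechanisms. The average is a table and agrees with the boundary condition. Two neighbors lie in different pieces for a fraction $1/L\le\delta$ of the translates, and their distributions are close for all other translates.
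\end{proof}

\section{Three Color Examples}
We illustrate the two sides of the threshold $\lambda_3\approx1.366$. Distributions are listed in the order $(\texttt{blue},\texttt{red},\texttt{green})=(a_0,a_1,a_2)$.

\begin{example}
Let $\lambda=1.2$, as in the examples of \cite{Zhou}. Then $y=0.3$ and $x=0.4$ satisfy \eqref{eq:xy}, and the tree of Corollary~\ref{cor:nonlocal} has one leaf at each level.
\[
\begin{array}{c|c|c}
i\bmod 6 & h_i & \text{prescribed at the leaf}\\ \hline
0&(0.30,\,0.40,\,0.30)&(0.26,\,0.48,\,0.26)\\
1&(0.36,\,0.36,\,0.28)&(23,\,23,\,14)/60\\
2&(0.40,\,0.30,\,0.30)&(0.48,\,0.26,\,0.26)\\
3&(0.36,\,0.28,\,0.36)&(23,\,14,\,23)/60\\
4&(0.30,\,0.30,\,0.40)&(0.26,\,0.26,\,0.48)\\
5&(0.28,\,0.36,\,0.36)&(14,\,23,\,23)/60
\end{array}
\]
Prescribe $h_0$ at dataset $0$. At dataset $1$, \texttt{blue} is then at most $0.36$, and the leaf keeps \texttt{green} at most $0.28$. So \texttt{red} is at least $0.36$. At dataset $2$, \texttt{red} is therefore at least $0.30$, and the leaf keeps \texttt{blue} at least $0.40$. So \texttt{green} is at most $0.30$. Four more steps show that \texttt{blue} is at most $0.30$ at dataset $6$, and the same bound returns at every multiple of $6$. Without the prescription at $0$, the distribution $(0.312,0.400,0.288)$ is possible at all these datasets, as the signal $s=0.04$ shows. One prescribed value thus restricts the mechanism by a fixed amount at arbitrarily large distances.
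\end{example}

\begin{example}
Suppose that all prescribed probabilities are at least $\mu=0.1$. For $\lambda=2$, the value in the example of \cite{Gu} with no extension dominating all others, we have $\gamma=6/7$. Theorem~\ref{thm:local} shows that balls of radius $16$ decide feasibility on every graph. For $\lambda=1.4$, we have $\gamma\approx0.0575$, and radius $252$ suffices. In general $\gamma\ge\lambda-\lambda_3$, so the radius \eqref{eq:R} is $O(1/(\lambda-\lambda_3))$ as $\lambda$ decreases to $\lambda_3$. At $\lambda=1.36$ no radius suffices, and feasibility on histograms is undecidable.
\end{example}

\begin{thebibliography}{99}
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, and A. Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. TCC}, 2006, pp. 265--284.
\bibitem{DMS} R. G. L. D'Oliveira, M. M\'edard, and P. Sadeghi, ``Differential privacy for binary functions via randomized graph colorings,'' arXiv:2102.05172, 2021.
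\bibitem{Tork1} S. Torkamani, J. B. Ebrahimi, P. Sadeghi, R. G. L. D'Oliveira, and M. M\'edard, ``Heterogeneous differential privacy via graphs,'' arXiv:2203.15429, 2022.
\bibitem{Tork2} S. Torkamani, J. B. Ebrahimi, P. Sadeghi, R. G. L. D'Oliveira, and M. M\'edard, ``Optimal binary differential privacy via graphs,'' arXiv:2310.20486, 2023.
\bibitem{Zhou} Z. Zhou, O. G\"unl\"u, R. G. L. D'Oliveira, M. M\'edard, P. Sadeghi, and R. F. Schaefer, ``Rainbow differential privacy,'' arXiv:2202.03974, 2022.
\bibitem{Gu} Y. Gu, Z. Zhou, O. G\"unl\"u, R. G. L. D'Oliveira, P. Sadeghi, M. M\'edard, and R. F. Schaefer, ``Generalized rainbow differential privacy,'' arXiv:2309.05871, 2023.
\bibitem{BCSZ} C. Borgs, J. Chayes, A. Smith, and I. Zadik, ``Private algorithms can always be extended,'' arXiv:1810.12518, 2018.
\bibitem{LiuQiu} R. Liu and C. Qiu, ``A graph-based framework for extending metric differential privacy mechanisms,'' arXiv:2609.14125, 2026.
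\bibitem{vdBM} J. van den Berg and C. Maes, ``Disagreement percolation in the study of Markov fields,'' \emph{Ann. Probab.}, vol. 22, 1994.
\bibitem{Hanf} W. Hanf, ``Nonrecursive tilings of the plane. I,'' \emph{J. Symbolic Logic}, vol. 39, 1974.
\bibitem{Myers} D. Myers, ``Nonrecursive tilings of the plane. II,'' \emph{J. Symbolic Logic}, vol. 39, 1974.
\bibitem{Barthe} G. Barthe, R. Chadha, V. Jagannath, A. P. Sistla, and M. Viswanathan, ``Deciding differential privacy for programs with finite inputs and outputs,'' in \emph{Proc. LICS}, 2020.
\bibitem{Enderton} H. B. Enderton, \emph{A Mathematical Introduction to Logic}, 2nd ed. Academic Press, 2001.
\bibitem{Rogers} H. Rogers, Jr., \emph{Theory of Recursive Functions and Effective Computability}. McGraw-Hill, 1967.
\bibitem{Minsky} M. L. Minsky, \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{Post} E. L. Post, ``Recursive unsolvability of a problem of Thue,'' \emph{J. Symbolic Logic}, vol. 12, 1947.
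\end{thebibliography}

\end{document}
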